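# A Gaussian threshold for whole random walks under extreme deviation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large $a_n$ must be for a light-tailed i.i.d. sample, conditioned on $X_1+\dots+X_n=na_n$, to be Gaussian as a whole, in variation norm. Let $H_a$ be the Hellinger distance from the tilted law with mean $a$ to the normal law with the same mean and variance. For log-concave densities, and more generally when the standardized tilted densities have a common exponential bound, the sample is asymptotically Gaussian if and only if $nH_{a_n}^2\to0$. For Weibull summands of shape $\alpha>1$ this means $a_n\gg n^{1/\alpha}$, except for $\alpha=2$, where it means $a_n\gg n^{1/6}$. We also compute the limiting distance in the critical window. The proof rests on a comparison theorem. For any two log-concave densities and any common level, the variation distance between the conditioned samples equals that between the tilted i.i.d. samples up to $O(\log n/\sqrt n)$, and this order is optimal.

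## 1. Introduction

Let $X_1^n:=(X_1,\dots,X_n)$ be an i.i.d. sample with density $p$, and let $S_n$ be its sum. We study the law of the entire sample under an extreme deviation of the sum, that is, given $S_n=na_n$ or $S_n\ge na_n$ with $a_n\to\infty$.

Except in Section 5.1, we assume that $X_1$ is unbounded above and that $\Phi(t):=E\exp tX_1$ is finite for all $t\geq0$. Put
$$m(t):=\frac{d}{dt}\log\Phi(t),\qquad s^2(t):=m'(t),\qquad \mu_3(t):=m''(t).$$
For $a>EX_1$ let $t$ solve $m(t)=a$, and write $s=s(t)$. The tilted density at point $a$ and its standardized version are
$$\pi^a(x):=\frac{e^{tx}p(x)}{\Phi(t)},\qquad \bar\pi^a(y):=s\,\pi^a(a+sy).$$

The Gibbs conditional principle says that, given $S_n=na$, a block of $k$ summands is nearly i.i.d. with density $\pi^a$. Diaconis and Freedman [10] showed that the error has order $k/n$, under uniform smoothness and moment conditions; see also [8], and [7] for non-identically distributed log-concave summands. Broniatowski and Caron [6] approximate longer runs, with $n-k\to\infty$, at bounded levels.

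Broniatowski and Cao [4, 5] let $a_n$ tend to infinity. For regular light tails and fixed $k$ they obtain the Gibbs principle under an upper bound on $a_n$. They also observe that the tilted law, and hence a single conditioned summand, becomes normal; for the tilted law see also [1]. Biret, Broniatowski and Cao [3] reach levels $a_n=O(s\sqrt n)$, again for fixed $k$. Both [3] and [4] point out that $k$ close to $n$ is not covered.

Since a higher level makes each summand more nearly normal, it is natural to ask for a condition in the opposite direction. *How large must $a_n$ be for all $n$ conditioned summands to be jointly Gaussian?*

Let $P_{n,a}$ be the law of $X_1^n$ given $S_n=na$. Let $\Gamma_{n,a}$ be the corresponding law for $N(a,s^2)$ summands; its partial sums form a Brownian bridge with drift, observed at integer times. If $\|P_{n,a_n}-\Gamma_{n,a_n}\|\to0$, the conditioned walk can be made to coincide with this bridge at all $n$ times, with probability tending to one. The couplings of Komlós–Major–Tusnády type for bridges [11] have instead a logarithmic error.

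Let $H_a$ be the Hellinger distance from $\bar\pi^a$ to the standard normal density. Suppose that the $\bar\pi^a$ have a common exponential bound, as they do when $p$ is log-concave. We prove that $P_{n,a_n}$ is asymptotically Gaussian if and only if $nH_{a_n}^2\to0$. For a smooth density $e^{-g}$, under the regularity conditions of Section 2, we find
$$\|P_{n,a_n}-\Gamma_{n,a_n}\|\to\operatorname{erf}\sqrt{\lambda/48}\qquad\text{when}\qquad n\,\frac{g'''(a_n)^2}{g''(a_n)^3}\to\lambda\in[0,\infty].$$
For Weibull summands of shape $\alpha\neq2$ the threshold is $n^{1/\alpha}$, so the Gaussian regime begins where the range of [3] ends. A transition of the same form, also driven by a cubic statistic, occurs between Wishart and Gaussian matrices [18].

The Gibbs principle cannot give these results, because $P_{n,a}$ is singular with respect to $(\pi^a)^{\otimes n}$. What survives for the whole sample is the distance between two models. For any two log-concave densities $p,\tilde p$ and any level $a$ interior to both supports, we show that
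$$\Big|\,\|P_{n,a}-\tilde P_{n,a}\|-\|(\pi^a)^{\otimes n}-(\tilde\pi^a)^{\otimes n}\|\,\Big|\le C\frac{\log n}{\sqrt n},\tag{1.1}$$
with an absolute constant $C$. The order cannot be improved.

Behind (1.1) is the classical idea that conditioning on one sum hardly affects a second, uncorrelated sum [15, 13]. The quantitative versions in [14, 9] approximate the second sum by a normal law under higher moment conditions. Here the second sum is a log-likelihood ratio, which may be lattice or have a Poisson component, and only its first two moments are used.

Section 2 gives the hypotheses, and Section 3 evaluates $H_a$. Section 4 proves a weighted local limit theorem. Section 5 contains the comparison theorem and the Gaussian threshold, and Section 6 treats the event $S_n\ge na_n$. The tools are Stein's method, in a form close to the zero-bias argument of [12], and Le Cam's calculus of likelihood ratios [19]. Two technical proofs are deferred to the Appendix.

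## 2. Notation and hypotheses

We write $\phi_v$ for the density of $N(0,v)$, $\phi=\phi_1$, and $He_3(y)=y^3-3y$. The variation norm is $\|P-Q\|=\sup_A|P(A)-Q(A)|$. We call $1-\|P-Q\|=\int\min(dP,dQ)$ the *overlap* of $P$ and $Q$. For two densities put $H^2(f_0,f_1):=1-\int\sqrt{f_0f_1}$. Then
$$1-(1-H^2)^n\le\|f_0^{\otimes n}-f_1^{\otimes n}\|\le\sqrt{1-(1-H^2)^{2n}}.\tag{2.1}$$

Let $\Sigma_n(u)$ be the hyperplane $x_1+\dots+x_n=u$, with the measure $dx_1\cdots dx_{n-1}$. Thus $P_{n,a}$ has density $p^{\otimes n}/p^{*n}(na)$ on $\Sigma_n(na)$. This law does not change when $p$ is replaced by $\pi^a$.

For $K\geq1$ let $\mathcal D_K$ be the class of densities satisfying
$$f(x)\le Ke^{-|x|/K},\qquad x\in\mathbb R.$$
It contains $\phi$. Constants $c,C$ may change from line to line. In statements about $\mathcal D_K$ they depend only on $K$. Variances of densities in $\mathcal D_K$ lie in $[c,C]$. By the Cauchy–Schwarz inequality, the variances of $f_0,f_1\in\mathcal D_K$ differ by at most $CH(f_0,f_1)$.

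**Hypothesis (L).** There is $K$ such that $\bar\pi^a\in\mathcal D_K$ for all large $a$.

A log-concave density $f$ with mean $0$ and variance $1$ satisfies $f\le1$ and $f(0)\ge1/8$ [16, Section 5]. Hence $f(\pm22)\le f(0)/e$, and $f\in\mathcal D_{22}$. So every log-concave $p$ satisfies (L).

The explicit formulas need more regularity.

**Hypothesis (R).**

(a) The density $p$ is bounded and vanishes on $\mathbb R_-$. On some $[x_0,\infty)$ it equals $\exp(-g+q)$, where $g\in C^3$, $h:=g'\to\infty$, $h'>0$ and $h''\ne0$.

(b) Put
$$\sigma(x):=h'(x)^{-1/2},\qquad\gamma(x):=\frac{h''(x)}{h'(x)^{3/2}},\qquad R(x):=\log\frac1{|\gamma(x)|}.$$
As $x\to\infty$, we have $\gamma(x)\to0$, $\sigma(x)R(x)=o(x)$, and $\gamma(x+y\sigma(x))\sim\gamma(x)$ uniformly in $|y|\le R(x)$.

(c) $q(x)=O(\gamma(x))$.

**Remark 2.1.** Assume (a) and $hh''/h'^2\to\theta\neq0$. Then $(h/h')'\to1-\theta$, so $\theta\le1$ and $h/h'=O(x)$. The function $b=h\sigma$ tends to infinity, because $(\log b)'\sim(1-\theta/2)(\log h)'$. Moreover
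$$\gamma\sim\theta/b,\qquad\sigma b'=O(1),\qquad\sigma'=O(1/b),\qquad\sigma=O(x/b).$$
Over a stretch of length $O(\sigma\log b)$, both $b$ and $\sigma$ therefore change by a factor $1+o(1)$, and (b) follows.

This covers the class $R_\infty$ of [4], with $\theta=1$. It also covers the class $R_\beta$, with $\theta=1-1/\beta$, provided $\beta\ne1$ and $x\epsilon'(x)\to0$ in the notation of that paper. The bound $|q|\le(xh)^{-1/2}$ assumed there implies (c).

**Example 2.1 (Weibull density).** Let $p(x)=\alpha x^{\alpha-1}\exp(-x^\alpha)$ with $\alpha>1$. Then (R) holds with $q=0$, and
$$\gamma^2(x)\sim\frac{(\alpha-2)^2}{\alpha(\alpha-1)}x^{-\alpha}\quad(\alpha\ne2),\qquad\qquad\gamma^2(x)\sim\frac1{2x^6}\quad(\alpha=2).$$

**Example 2.2 (A rapidly varying density).** For $p(x)=c\exp(-e^{x-1})$ on $\mathbb R_+$, (R) holds with $q=0$ and $\gamma^2(x)=e^{1-x}$.

## 3. The tilted density in Hellinger distance

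Recall that $H_a=H(\bar\pi^a,\phi)$.

**Theorem 3.1.** *Assume (R). Then (L) holds, and as $a\to\infty$,*
$$s\sim\sigma(a),\qquad H_a^2\asymp\gamma^2(a).$$
*If moreover $q=o(\gamma)$, then in $L^2(\mathbb R)$*
$$\sqrt{\bar\pi^a}=\sqrt\phi\,\Big(1-\frac{\gamma(a)}{12}He_3\Big)+o(\gamma(a)),\tag{3.1}$$
*and consequently $H_a^2\sim\gamma^2(a)/48$.*

The proof is in the Appendix.

## 4. A weighted local limit theorem

We use a uniform version of a classical estimate [17, Chapter VII], also proved in the Appendix.

**Lemma 4.1.** *Let $f\in\mathcal D_K$ have mean $\mu$ and variance $v$. For all $j\geq1$ and $u\in\mathbb R$,*
$$|f^{*j}(u)-\phi_{jv}(u-j\mu)|\le\frac C{j+(u-j\mu)^2}.$$
*In particular*
$$\|f^{*j}\|_\infty\le\frac C{\sqrt j},\qquad\|f^{*j}(\cdot+y)-f^{*j}\|_1\le C\,\frac{1+|y|}{\sqrt j}.\tag{4.1}$$

Let now $X,X_1,X_2,\dots$ be i.i.d. with density $r\in\mathcal D_K$, mean $\mu$ and variance $v$. Let $\ell$ be a measurable function, and put $Y=\ell(X)$ and $T_i=\ell(X_1)+\dots+\ell(X_i)$. Define
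$$\omega(y):=e^{-|y|/2},\qquad\nu_i(u):=\int_{\Sigma_i(u)}\omega\big(\ell(x_1)+\dots+\ell(x_i)\big)\,r^{\otimes i}.$$
Thus $\nu_i$ is the density of $S_i$ weighted by $\omega(T_i)$. It is continuous for $i\ge2$. Indeed $\omega$ has an integrable Fourier transform, so $\nu_i$ is a mixture of convolution powers of the functions $re^{\mathrm i\xi\ell}$, which lie in $L^1\cap L^2$.

**Theorem 4.1.** *Let $n\geq8$ and $\eta\geq1$. Assume*
$$EY^2\le\frac\eta n,\qquad|EY|\le\frac\eta n,\qquad|\operatorname{Cov}(X,Y)|\le\frac{\eta\log n}n.\tag{4.2}$$
*Then*
$$\sup_u\big|\nu_n(u)-E\omega(T_n)\,\phi_{nv}(u-n\mu)\big|\le C\,\frac{\eta\log n}n.$$

Proof: After a translation, which only changes $K$, we may take $\mu=0$. Write $\varepsilon:=\eta\log n/n$. By (4.2), $E|T_j|\le2\eta\sqrt{j/n}$ for $j\le n$.

**Step 1: $\nu_{n-1}$ varies slowly.** The function $\omega$ is $\frac12$-Lipschitz. So for $i\geq n/2$ and $i+j\le n$,
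$$\|\nu_{i+j}-r^{*j}*\nu_i\|_\infty\le\tfrac12E|T_j|\,\|r^{*i}\|_\infty\le C\eta\,\frac{\sqrt j}n.\tag{4.3}$$
Put $N=n-1$, choose $J=2^L\in(n/8,n/4]$, and write
$$\nu_N=(\nu_N-r*\nu_{N-1})+\sum_{l=0}^{L-1}r^{*2^l}*\big(\nu_{N-2^l}-r^{*2^l}*\nu_{N-2^{l+1}}\big)+r^{*J}*\nu_{N-J}.$$
Translate each term by $y$. By (4.3), the first changes by at most $C\eta/n$. By (4.1) and (4.3), each term of the sum changes by at most $C\eta(1+|y|)/n$. Since $\|\nu_{N-J}\|_\infty\le C/\sqrt n$, the last changes by at most $C(1+|y|)/n$. Hence
$$\|\nu_{n-1}(\cdot+y)-\nu_{n-1}\|_\infty\le C\varepsilon(1+|y|).$$
Using (4.3) once more, with $j=1$, we get
$$\sup_u|\nu_{n-1}(u-y)-\nu_n(u)|\le C\varepsilon(1+|y|).\tag{4.4}$$

**Step 2: the kink of $\omega$.** Write $S'=S_{n-1}$ and $T'=T_{n-1}$, and identify $X$ with $X_n$. With the conventions $\omega'(0)=\operatorname{sgn}0=0$, define $W$ by
$$\omega(T'+Y)-\omega(T')=Y\omega'(T')+W.$$
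We claim that
$$E|XW|\le C\varepsilon.\tag{4.5}$$
The function $\omega(y)+|y|/2$ is $C^1$, and its derivative is $\frac14$-Lipschitz. Therefore
$$|W|\le\tfrac18Y^2+\tfrac12\Delta,\qquad\Delta:=|T'+Y|-|T'|-Y\operatorname{sgn}T'\geq0.$$
Now $T_n/n$ is the average of the $n$ means obtained by leaving out one summand, so $E|T_n|/n\le E|T_{n-1}|/(n-1)$. It follows that
$$E\Delta\le E|T_n|-E|T_{n-1}|+|EY|\le\frac{E|T_n|}n+\frac\eta n\le\frac{3\eta}n.$$
Thus $E|W|\le C\eta/n$. We also have $|W|\le|Y|$. Choose $M=C\log n$ such that $E[X^2;|X|>M]\le1/n$. Then
$$E|XW|\le M\,E|W|+(EY^2)^{1/2}n^{-1/2}\le C\varepsilon,$$
which is (4.5).

**Step 3: an approximate Stein identity.** Let $\psi$ be a bounded $C^1$ function with $\psi'\in L^1$. Put $D\psi=\psi(S'+X)-\psi(S')$ and $D\omega=\omega(T'+Y)-\omega(T')$. By exchangeability and $EX=0$,
$$\frac1n\int u\psi(u)\nu_n(u)\,du=E[X\psi(S'+X)\omega(T'+Y)]=E_1+E_2+E_3,$$
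where
$$E_1=E[X\,D\psi\;\omega(T')],\qquad E_2=E[X\,D\psi\,D\omega],\qquad E_3=E[X\psi(S')\,D\omega].$$
By (4.4),
$$E_1=E\Big[X^2\int_0^1\!\!\int\psi'(u)\,\nu_{n-1}(u-\theta X)\,du\,d\theta\Big]=v\int\psi'\nu_n+O(\varepsilon\|\psi'\|_1).$$
Conditioning on $X$ and applying the Cauchy–Schwarz inequality,
$$|E_2|\le\tfrac12E[X^2|Y|]\,\|\psi'\|_1\|r^{*(n-1)}\|_\infty\le C\varepsilon\|\psi'\|_1.$$
By independence, (4.2) and (4.5),
$$|E_3|\le\|\psi\|_\infty\big(|EXY|+E|XW|\big)\le C\varepsilon\|\psi\|_\infty.$$
Altogether,
$$\Big|\int\big(nv\,\psi'(u)-u\psi(u)\big)\nu_n(u)\,du\Big|\le Cn\varepsilon\big(\|\psi'\|_1+\|\psi\|_\infty\big).\tag{4.6}$$

**Step 4: conclusion.** Let $\varphi=\phi_{nv}$, with distribution function $\mathcal N$. Put
$$\psi_z(u):=\frac{\varphi(z)}{nv\,\varphi(u)}\big(\mathbf 1_{u>z}-\mathcal N(u)\big).$$
By monotonicity of Mills' ratio, $\psi_z$ decreases on each side of $z$. It vanishes at $\pm\infty$ and jumps by $1/(nv)$ at $z$. So it is bounded by $1/(nv)$ and has total variation $2/(nv)$.

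Let $\chi$ be a continuous probability density with compact support, and set $\psi=\int\psi_z\,\chi(z)\,dz$. Then $\psi$ is $C^1$ and
$$nv\,\psi'-u\psi=\chi-\int\chi\varphi,\qquad\|\psi'\|_1+\|\psi\|_\infty\le C/n.$$
Since $\int\nu_n=E\omega(T_n)$, (4.6) gives $|\int\chi\,(\nu_n-E\omega(T_n)\varphi)|\le C\varepsilon$. Let $\chi$ concentrate at a point and use the continuity of $\nu_n$. ∎

## 5. Conditional limit theorems for the whole sample

### 5.1 Comparison of two conditioned samples

One statement will cover both point conditioning and exceedance. Given a density $f$ and a probability measure $w$ on $\mathbb R$, put $z=\int f^{*n}\,dw$ and define a law on $\mathbb R^n$ by
$$F^w(A):=\frac1z\int w(du)\int_{\Sigma_n(u)}\mathbf 1_A\,f^{\otimes n}.$$
For $w=\delta_0$ this is the law of the sample given $S_n=0$.

**Theorem 5.1.** *Let $f_0,f_1\in\mathcal D_K$ have mean zero, and let $w([-\sqrt n,\sqrt n])\geq1/2$. For $n\geq n_0(K)$,*
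$$\Big|\,\|F_0^w-F_1^w\|-\|f_0^{\otimes n}-f_1^{\otimes n}\|\,\Big|\le C\frac{\log n}{\sqrt n}.$$

Proof: We compare the overlaps. Put $H=H(f_0,f_1)$ and $\rho=1-H^2$. By Lemma 4.1, the normalizing constants satisfy $z_0,z_1\geq c/\sqrt n$ for $n\geq n_0$.

**Case 1: $\rho\le1/2$.** The overlap of the products is at most $\rho^n$. That of $F_0^w$ and $F_1^w$ is at most
$$\frac{\|(\sqrt{f_0f_1})^{*n}\|_\infty}{\sqrt{z_0z_1}}\le\frac{\|\sqrt{f_0f_1}\|_\infty\,\rho^{n-1}}{\sqrt{z_0z_1}}\le C\sqrt n\,2^{-n}.\tag{5.1}$$

**Case 2: $\rho>1/2$.** Let $r=\sqrt{f_0f_1}/\rho$, which belongs to $\mathcal D_{2K}$. Let $\ell=\log(f_1/f_0)$ where $f_0f_1>0$, and $\ell=0$ elsewhere. Then
$$\min(f_0^{\otimes n},f_1^{\otimes n})=\rho^n\,\omega\big(\ell(x_1)+\dots+\ell(x_n)\big)\,r^{\otimes n}.\tag{5.2}$$
In the notation of Section 4, the overlap of the products is therefore $\rho^nE\omega(T_n)$.

We check (4.2). Put $d=(\sqrt{f_1}-\sqrt{f_0})^2$, so that $\int d=2H^2$. Apply the inequalities $y^2\le2(\cosh y-1)$ and $|\sinh y-y|\le\cosh y-1$ with $y=\ell/2$. They give
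$$\sqrt{f_0f_1}\,\ell^2\le4d,\qquad\big|\sqrt{f_0f_1}\,\ell-(f_1-f_0)\big|\le d,$$
and both bounds also hold where $f_0f_1=0$. Moreover $2\sqrt{f_0f_1}=f_0+f_1-d$. Since $f_0$ and $f_1$ have the same mass and are both centered, we obtain
$$EY^2+|EY|\le CH^2,\qquad|EXY|+|\mu|\le C\int|x|\,d(x)\,dx\le C\Big(H^2\log n+\frac1n\Big).$$
The last step splits the integral at $|x|=C\log n$. Thus (4.2) holds with $\eta=C(1+nH^2)$.

By the Cauchy–Schwarz inequality, the variances of $r,f_0,f_1$ differ by at most $CH$. Lemma 4.1 then gives, for $i=0,1$,
$$\|f_i^{*n}-\phi_{nv}(\cdot-n\mu)\|_\infty\le C\Big(\frac1n+\frac H{\sqrt n}+|\mu|\Big)\le C\frac{\eta\log n}n.$$
Combining this with Theorem 4.1 and integrating against $w$, we get
$$\frac1{z_i}\int\nu_n\,dw=E\omega(T_n)+O\Big(\frac{\eta\log n}{\sqrt n}\Big),\qquad i=0,1.$$
By (5.2), the overlap of $F_0^w$ and $F_1^w$ lies between the two numbers $\rho^nz_i^{-1}\int\nu_n\,dw$. So the two overlaps differ by at most $C\rho^n\eta\log n/\sqrt n$. Finally $\rho^n\eta\le Ce^{-nH^2}(1+nH^2)\le C$. ∎

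**Corollary 5.1.** *Inequality (1.1) holds with an absolute constant for all $n\geq2$, all log-concave densities $p,\tilde p$, and all $a$ interior to both supports.*

Proof: The Laplace transform of a log-concave density has an open domain, so both tilted densities exist. We may assume that $n$ is large. After a common affine change of variable, the tilted densities become centered log-concave densities $f_0,f_1$ with variances $1$ and $\tau^2\le1$.

Since $f_0\le1$ and $\tau f_1(\tau\,\cdot)\in\mathcal D_{22}$, we have $\rho\le C\sqrt\tau$. So there is an absolute $\tau_0>0$ such that $\rho\le1/2$ when $\tau<\tau_0$. In that case (5.1) still holds, because $\|\sqrt{f_0f_1}\|_\infty\le\tau^{-1/2}$ and $z_1\geq c/(\tau\sqrt n)$. If $\tau\geq\tau_0$, apply Theorem 5.1 with $K=22/\tau_0$ and $w=\delta_0$. ∎

**Proposition 5.1.** *For every large $n$ there are centered log-concave densities for which the left side of (1.1), at $a=0$, is at least $c\log n/\sqrt n$.*

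Proof: Let $M=\log n$, and take
$$f_0(x)=c_n\,e^{-|x|+\kappa x}\,\mathbf 1_{x\le M},\qquad f_1(x)=f_0(-x).$$
The function $\kappa\mapsto\int_{-\infty}^Mxe^{-|x|+\kappa x}dx$ equals $-(M+1)/n$ at $0$, and its derivative is $4+o(1)$ on $[0,M/n]$. So both densities are centered for some $\kappa\sim\log n/(4n)$.

Here $r$ is the Laplace density restricted to $[-M,M]$ and normalized, and $\ell(x)=-2\kappa x$ on that interval. Direct integration gives $\rho=1-(1+o(1))/(2n)$. By (5.2), the overlap of the products is
$$\rho^nEe^{-\kappa|S_n|}=\rho^n\Big(1-(1+o(1))\frac{\log n}{2\sqrt{\pi n}}\Big).$$
On $\Sigma_n(0)$ the weight in (5.2) equals $1$, and $f_0^{*n}(0)=f_1^{*n}(0)$ by symmetry. So the overlap of the conditioned laws is
$$\rho^n\,\frac{r^{*n}(0)}{f_0^{*n}(0)}=\rho^n\big(1+O(n^{-1/2})\big),$$
by Lemma 4.1 and $H=O(n^{-1/2})$. Since $\rho^n\to e^{-1/2}$, the claim follows. ∎

### 5.2 The Gaussian criterion

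**Theorem 5.2.** *Assume (L). For all large $a$ and $n$,*
$$\Big|\,\|P_{n,a}-\Gamma_{n,a}\|-\|(\bar\pi^a)^{\otimes n}-\phi^{\otimes n}\|\,\Big|\le C\frac{\log n}{\sqrt n}.\tag{5.3}$$
*If $a_n\to\infty$, the following statements are equivalent:*

*(i) $\|P_{n,a_n}-G_n\|\to0$ for some Gaussian measures $G_n$ on $\mathbb R^n$;*

*(ii) $\|P_{n,a_n}-\Gamma_{n,a_n}\|\to0$;*

*(iii) $nH_{a_n}^2\to0$.*

*The distance in (ii) tends to $1$ if and only if $nH_{a_n}^2\to\infty$.*

Proof: Pass to the coordinates $(x_i-a)/s$. Theorem 5.1 gives (5.3). Together with (2.1), this proves the last assertion and the equivalence of (ii) and (iii). Clearly (ii) implies (i).

Assume (i). For large $n$, $G_n$ is not singular with respect to $P_{n,a_n}$. So it is a nondegenerate Gaussian measure on $\Sigma_n(0)$. For two such measures, with means $b_1,b_2$ and covariances $V_1,V_2$, put
$$\mathcal E:=\|V_1^{-1/2}V_2V_1^{-1/2}-I\|_{HS}+|V_1^{-1/2}(b_2-b_1)|.$$
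Let $\lambda_i$ be the eigenvalues of $V_1^{-1/2}V_2V_1^{-1/2}$, and let $e_i$ be the coordinates of $V_1^{-1/2}(b_2-b_1)$ in an eigenbasis. The Hellinger affinity of the two measures is
$$\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2}\exp\Big(-\frac{e_i^2}{4(1+\lambda_i)}\Big).$$
Hence their variation distance tends to $0$ if and only if $\mathcal E$ does, uniformly in the dimension.

Since $P_{n,a_n}$ is exchangeable, $G_n$ is at distance $o(1)$ from its image under a permutation of the coordinates, uniformly in the permutation. Now $\mathcal E$ is convex in $(b_2,V_2)$. Averaging means and covariances over all permutations therefore gives an exchangeable Gaussian measure $\bar G_n$ with $\|G_n-\bar G_n\|\to0$. Such a measure is the law of an i.i.d. $N(0,v_n)$ sample given that its sum is $0$.

By Lemma 4.1, the first coordinate has density at most $C\bar\pi^{a_n}$ under $P_{n,a_n}$. Under $\bar G_n$ its law is $N(0,(1-1/n)v_n)$. So $v_n$ stays bounded away from $0$ and $\infty$. Theorem 5.1 and (2.1) then give $nH^2(\bar\pi^{a_n},\phi_{v_n})\to0$. Finally
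$$H(\phi_{v_n},\phi)\le C|v_n-1|\le CH(\bar\pi^{a_n},\phi_{v_n}),$$
and (iii) follows from the triangle inequality. ∎

### 5.3 The threshold and the critical window

**Theorem 5.3.** *Assume (R) and let $a_n\to\infty$. The conditioned sample is asymptotically Gaussian, in the sense of Theorem 5.2, if and only if $n\gamma^2(a_n)\to0$. If $q=o(\gamma)$ and $n\gamma^2(a_n)\to\lambda\in[0,\infty]$, then*
$$\|P_{n,a_n}-\Gamma_{n,a_n}\|\to\operatorname{erf}\sqrt{\lambda/48}.$$

Proof: The first assertion and the cases $\lambda\in\{0,\infty\}$ follow from Theorems 3.1 and 5.2.

Let $0<\lambda<\infty$. We use Le Cam's expansion [19, Chapters 7 and 25]. If densities $f_n$ satisfy $\sqrt{f_n}=\sqrt\phi\,(1+\zeta/(2\sqrt n))+o(n^{-1/2})$ in $L^2$, then $\log(f_n^{\otimes n}/\phi^{\otimes n})$ converges in law under $\phi^{\otimes n}$ to $N(-\tau^2/2,\tau^2)$, where $\tau^2=\int\zeta^2\phi$.

By (3.1), this applies to $f_n=\bar\pi^{a_n}$ with $\zeta=\pm\sqrt\lambda\,He_3/6$, so that $\tau^2=\lambda/6$. With $Z$ standard normal,
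$$\|f_n^{\otimes n}-\phi^{\otimes n}\|\to E\big(1-e^{\tau Z-\tau^2/2}\big)_+=\operatorname{erf}\frac{\tau}{2\sqrt2}.$$
Now apply (5.3). ∎

**Example 5.1.** For the Weibull density with $\alpha\ne2$, the condition is $a_n/n^{1/\alpha}\to\infty$. If $a_n\sim cn^{1/\alpha}$, the distance tends to
$$\operatorname{erf}\frac{|\alpha-2|}{\sqrt{48\,\alpha(\alpha-1)\,c^\alpha}}.$$
For $\alpha=2$ the condition is $a_n/n^{1/6}\to\infty$. For the density of Example 2.2 it is $a_n-\log n\to\infty$.

**Example 5.2.** The half-normal density satisfies (L) but not (R). Here $\pi^a$ is $N(t,1)$ conditioned to be positive, with $a-t=O(\phi(t))$ and $s^2-1=O(t\phi(t))$. Hence $H_a^2\sim Q(a)/2$, where $Q$ is the standard normal tail. The condition is $nQ(a_n)\to0$, so the threshold lies near $\sqrt{2\log n}$.

### 5.4 Blocks of any length

**Corollary 5.2.** *Assume (L). Let $a_n\to\infty$ and $1\le k_n\le n$. The variation distance between the laws of $X_1^{k_n}$ under $P_{n,a_n}$ and under $\Gamma_{n,a_n}$ tends to $0$ if and only if $k_nH_{a_n}^2\to0$.*

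Proof: Passing to subsequences, we may treat the cases $k\le n/2$ and $k>n/2$ separately.

Let $k\le n/2$ and $f=\bar\pi^{a_n}$. In standardized coordinates the block has density $f^{\otimes k}\,u_f(y_1+\dots+y_k)$, where $u_f(y)=f^{*(n-k)}(-y)/f^{*n}(0)$. Lemma 4.1 gives $\|u_f-u_\phi\|_\infty\le C/\sqrt n$. So the distance tends to $0$ if and only if
$$\int|f^{\otimes k}-\phi^{\otimes k}|\,u_\phi(y_1+\dots+y_k)\to0.$$
We have $u_\phi\le\sqrt2$, and $u_\phi(y)\geq e^{-M^2}$ for $|y|\le M\sqrt n$. By Chebyshev's inequality, the condition is thus equivalent to $\|f^{\otimes k}-\phi^{\otimes k}\|\to0$. Conclude with (2.1).

If $k>n/2$, sufficiency follows from Theorem 5.2. Necessity follows by keeping only $\lfloor n/2\rfloor$ coordinates. ∎

### 5.5 A lower bound that depends only on the tail

Within the class (L), no density with a Weibull-type tail of shape $\alpha\neq2$ has a lower threshold than the Weibull density itself. The following bound needs no smoothness, and the Weibull density attains it.

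**Proposition 5.2.** *Assume (L) and $-\log P(X_1>x)\sim x^\alpha$, with $\alpha>1$ and $\alpha\ne2$. Then*
$$\limsup_{a\to\infty}a^\alpha H_a^2\geq\frac{(\alpha-2)^2}{48\,\alpha(\alpha-1)}.$$
*Hence, for every $c>0$, asymptotic Gaussianity fails for some sequence $a_n\sim cn^{1/\alpha}$.*

Proof: Kasahara's Tauberian theorem [2, Theorem 4.12.7] gives $\log\Phi(t)\sim(\alpha-1)(t/\alpha)^{\alpha/(\alpha-1)}$. By convexity this relation may be differentiated. So $a=m(t)$ satisfies
$$t\sim\alpha a^{\alpha-1}.\tag{5.4}$$
Regard $t$ and $s$ as functions of $a$. Then $dt/da=s^{-2}$ and
$$2\frac{ds}{da}=\frac{\mu_3}{s^3}=\int He_3\,(\bar\pi^a-\phi).$$

Suppose the claimed bound fails. Then $H_a\to0$, so (L) gives $\int He_3^2\,\bar\pi^a\to6$. By the Cauchy–Schwarz inequality, $2|ds/da|\le(\sqrt{48}+o(1))H_a$. Hence there is $B<(\alpha(\alpha-1))^{-1/2}$ such that, for large $a$,
$$|ds/da|\le|1-\alpha/2|\,B\,a^{-\alpha/2}.$$
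If $\alpha<2$, integration gives $s\le(B+o(1))a^{1-\alpha/2}$. If $\alpha>2$, then $s$ converges, and its limit is $0$ by (5.4). Integrating from infinity gives the same bound. In both cases
$$t\geq(1+o(1))\frac{a^{\alpha-1}}{(\alpha-1)B^2},$$
which contradicts (5.4).

The last assertion follows from Theorem 5.2. ∎

## 6. The whole sample under exceedance

Let $P^+_{n,a}$ be the law of $X_1^n$ given $S_n\geq na$. Let $\Gamma^+_{n,a}$ be the law of an i.i.d. $N(a-ts^2,s^2)$ sample given the same event. Under $\Gamma^+_{n,a}$, the vector $(X_i-S_n/n)_{i\le n}$ is Gaussian and independent of $S_n$.

**Theorem 6.1.** *Assume (L). For all large $a$ and $n$,*
$$\Big|\,\|P^+_{n,a}-\Gamma^+_{n,a}\|-\|(\bar\pi^a)^{\otimes n}-\phi^{\otimes n}\|\,\Big|\le C\frac{\log n}{\sqrt n}.$$
*In particular, for $a_n\to\infty$, $\|P^+_{n,a_n}-\Gamma^+_{n,a_n}\|\to0$ if and only if $nH_{a_n}^2\to0$. Under the hypotheses of Theorem 5.3, the threshold and the limit in the critical window are the same as there.*

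Proof: The density of $P^+_{n,a}$ is proportional to $(\pi^a)^{\otimes n}e^{-t(S_n-na)}\mathbf 1_{S_n\geq na}$. The same holds for $\Gamma^+_{n,a}$, with $\pi^a$ replaced by the $N(a,s^2)$ density. In standardized coordinates these are the laws $F^w$ attached to $\bar\pi^a$ and $\phi$, where $w$ is the exponential distribution with rate $ts$.

It remains to check the condition on $w$. Since $t$ maximizes $u\mapsto ua-\log\Phi(u)$,
$$\int e^{-tsy}\,\bar\pi^a(y)\,dy=\frac{e^{ta}}{\Phi(t)}\geq\frac{e^a}{\Phi(1)}\to\infty.$$
By (L), this integral is at most $4K^2$ whenever $ts\le1/(2K)$. So $ts>1/(2K)$ for large $a$. For $n\geq4K^2$ we get $w([0,\sqrt n])\geq1-e^{-1}$, and Theorem 5.1 applies. ∎

## 7. Appendix

**Proof of Lemma 4.1:** We may assume $\mu=0$. For $j\le3$ the bound follows from the exponential bound on $f$, so let $j\geq4$. Let $\hat f$ be the characteristic function of $f$. By Plancherel's identity, $\int|\hat f|^2\le2\pi K$.

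Fix a small $\tau_0=\tau_0(K)$. Then $|\hat f(\tau)|\le1-c$ for $|\tau|\geq\tau_0$. Indeed, $1-|\hat f(\tau)|=\int(1-\cos(\tau x-\theta))f(x)\,dx$ for some $\theta$. The envelope $Ke^{-|x|/K}$ gives mass at most $1/2$ to the set where $1-\cos(\tau x-\theta)\le c'$, if $c'$ is small enough, uniformly in $\theta$ and $|\tau|\ge\tau_0$.

Put $D(\tau)=\hat f(\tau/\sqrt j)^j-e^{-v\tau^2/2}$. For $|\tau|\le\tau_0\sqrt j$, Taylor's formula gives
$$\hat f(\tau/\sqrt j)^j=\exp\big(-v\tau^2/2+e(\tau)\big),\qquad|e^{(i)}(\tau)|\le C|\tau|^{3-i}/\sqrt j\quad(i=0,1,2).$$
On this range, therefore,
$$|D|+|D''|\le Cj^{-1/2}(1+|\tau|)^5e^{-c\tau^2}.$$
Outside it, $\hat f(\tau/\sqrt j)^j$ and its second derivative are bounded by $Cj(1-c)^{j-4}|\hat f(\tau/\sqrt j)|^2$. Hence $\int(|D|+|D''|)\le C/\sqrt j$. Fourier inversion yields
$$(1+y^2)\,\big|\sqrt j\,f^{*j}(\sqrt j\,y)-\phi_v(y)\big|\le C/\sqrt j,$$
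which is the stated bound. The estimates (4.1) follow from it and from the same estimates for $\phi_{jv}$. ∎

**Proof of Theorem 3.1:** Enlarge $x_0$ so that $q$ is bounded on $[x_0,\infty)$, and extend $g$ to $[0,x_0]$ by its tangent at $x_0$. Then $g$ is convex and $p\le Ce^{-g}$ on $\mathbb R_+$. For large $t$ define $\hat x$ by $h(\hat x)=t$. Write $\sigma,\gamma,R$ for the values of these functions at $\hat x$.

**Step 1: Laplace expansion.** Put
$$U(y):=g(\hat x+\sigma y)-g(\hat x)-t\sigma y,$$
so that $U(0)=U'(0)=0$ and $U''(0)=1$. Since $\sigma'(x)=-\gamma(x)/2$, hypothesis (R)(b) gives $\sigma(\hat x+\sigma y)\sim\sigma$ uniformly for $|y|\le R$. Hence $U'''(y)\sim\gamma$ on this window, and there
$$U(y)=\frac{y^2}2+(1+o(1))\frac{\gamma y^3}6.$$
By convexity, $U(y)\geq R|y|/3$ for $|y|\geq R$.

Let $f_t$ be the density of $(X-\hat x)/\sigma$ when $X$ has density $\pi^{m(t)}$. Up to a normalizing factor, $f_t$ equals $\exp(-U(y)+q(\hat x+\sigma y))$ on the window and is at most $Ce^{-R|y|/3}$ outside it. In particular $f_t(y)\le Ce^{-|y|}$. The region $|y|>R$ contributes $O(e^{-cR^2})=o(\gamma^2)$ to each moment of fixed order.

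Define
$$\xi_t(y):=-\frac{y^3}6+\frac{q(\hat x+\sigma y)}\gamma\,\mathbf 1_{|y|\le R}.$$
Its second term is uniformly bounded, by (R)(b) and (R)(c). Let $\langle\cdot,\cdot\rangle$ be the scalar product of $L^2(\phi)$. Expanding the exponential and normalizing, we obtain, in $L^2((1+y^4)\,dy)$,
$$\sqrt{f_t}=\sqrt\phi\,\Big(1+\frac\gamma2\big(\xi_t-\langle\xi_t,1\rangle\big)\Big)+o(\gamma).\tag{7.1}$$

**Step 2: matching the first two moments.** By (7.1), the mean and variance of $f_t$ are
$$\gamma\langle\xi_t,y\rangle+o(\gamma)\qquad\text{and}\qquad1+\gamma\langle\xi_t,y^2-1\rangle+o(\gamma).$$
Thus $a=m(t)=\hat x+O(\sigma\gamma)$. It follows that $\gamma(a)\sim\gamma$ and $s\sim\sigma\sim\sigma(a)$, and that (L) holds.

The normal density $\phi^*$ with this mean and variance satisfies, in $L^2(\mathbb R)$,
$$\sqrt{\phi^*}=\sqrt\phi\,\Big(1+\frac\gamma2\Big(\langle\xi_t,y\rangle\,y+\tfrac12\langle\xi_t,y^2-1\rangle(y^2-1)\Big)\Big)+o(\gamma).$$
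Let $\xi_t^\perp$ be the component of $\xi_t$ orthogonal to the polynomials of degree at most two. Subtracting from (7.1), and using the affine invariance of the Hellinger distance, we get
$$\sqrt{f_t}-\sqrt{\phi^*}=\frac\gamma2\,\xi_t^\perp\sqrt\phi+o(\gamma),\qquad H_a^2=\frac{\gamma^2}8\big(\langle\xi_t^\perp,\xi_t^\perp\rangle+o(1)\big).\tag{7.2}$$

**Step 3: size of the remainder.** The functions $\xi_t^\perp$ are bounded in $L^2(\phi)$. Consider the set of sums of a polynomial of degree at most two and a function bounded by a fixed constant. It is closed in $L^2(\phi)$, as the sum of a finite-dimensional space and a weakly compact set. It does not contain $y^3/6$. So the norm of $\xi_t^\perp$ is also bounded away from zero, and $H_a^2\asymp\gamma^2$.

If $q=o(\gamma)$, then $\xi_t^\perp\to-He_3/6$, whose squared norm is $1/6$. The affine map that standardizes $f_t$ tends to the identity and sends $\phi^*$ to $\phi$. Applying it to (7.2) gives (3.1), and $H_a^2\sim\gamma^2(a)/48$. ∎
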